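\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Kb}{\mathbb{K}}
\newcommand{\Xin}{\Xcal_{\textup{in}}}
\DeclareMathOperator*{\GM}{GM}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\title[Robustness and Gibbs potentials]{Robustness, Gibbs potentials and primary decomposition: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
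\keywords{robustness, Markov kernels, Gibbs potentials, binomial edge ideals}

\begin{document}

\begin{abstract}
  A theorem of Rauh and Ay concerns stochastic systems that keep their behaviour as long as any $k$ of their inputs
  survive a knockout.  On the input states where it is robust, such a system agrees with a limit of geometric mean
  models, whose Gibbs potentials are built from interactions of the output with at most $k$ inputs.  We give a short
  proof of this theorem and of the version of the geometric mean representation for coherent robustness specifications.
  The proof computes no potentials and needs no binomial identities.  It also covers vanishing probabilities, for which
  the original construction can be undefined.

  The joint distributions of robust systems are cut out by a generalized binomial edge ideal.  We derive its known
  primary decomposition, without Gr\"obner bases, from the fact that the transpositions along a connected graph generate
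  the symmetric group.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an output node reacts at random to the states of $n$ input nodes, each of which has finitely many states,
and that some of the inputs may be knocked out.  A robustness specification lists the knockouts that must leave the
distribution of the output unchanged.  Rauh and Ay~\cite{RA12} describe the systems that meet such a specification in two
ways:
\begin{enumerate}
\item For coherent specifications, the behaviour in robust states is reproduced by limits of geometric mean models.  If
  any $k$ inputs suffice, then these models are built from interactions of order at most $k+1$.
\item The joint distributions of inputs and output form a finite union of components, which correspond to the primary
  components of a binomial ideal.
\end{enumerate}
The first description is their main theorem, stated as Theorem~13 of~\cite{RA12} in the symmetric case and as Theorem~16
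in general.  The algebraic part of the second is quoted there from~\cite{Rauh}.

Our main purpose is a simpler proof of the first description.  Most of the work in the original argument goes into
expanding the potentials as alternating sums and evaluating or regrouping these sums \cite[Lemmas~12 and~17]{RA12}.  We
replace both calculations by the observation that the potentials stay in an increasing family of vector spaces.  The rest
of the proof is a single identity, used twice.  It treats all coherent specifications together, and it closes a gap: the
geometric means in~\cite{RA12} may vanish identically, in which case they cannot be normalized.

Section~\ref{sec:setting} fixes the notation.  Section~\ref{sec:gibbs} proves the main theorem.  It also shows that the
bound on the interaction order alone can be obtained with no averaging at all.  Section~\ref{sec:CI}, which is
independent of Section~\ref{sec:gibbs}, gives a short proof of the second description, including its algebraic part.
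None of the proofs relies on a result from the cited papers.

The geometric means are due to Rauh and Ay and are part of the statement to be proved.  The device of mixing with the
uniform distribution appears in their earlier preprint \cite[Proposition~2]{RA11}, for a different family and together
with an explicit M\"obius expansion.  See~\cite{Ay20} for a review of the subject.  The ideals of Section~\ref{sec:CI}
were decomposed in~\cite{HHHKR,Ohtani} for a binary output and in~\cite{Rauh} in general.  Another proof that they are
radical is contained in~\cite{CDW}.  Remark~\ref{rem:algebra} explains what our argument shares with these works.

\section{Robustness and functional modalities}
\label{sec:setting}

We work in the setting of~\cite{RA12}.  The inputs are indexed by $[n]=\{1,\dots,n\}$ and the output by~$0$.  Node $i$
has a finite nonempty state space $\Xcal_i$.  Put $d_0=|\Xcal_0|$ and $\Xin=\Xcal_1\times\dots\times\Xcal_n$, and let
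$x|_A$ be the restriction of $x\in\Xin$ to $A\subseteq[n]$.

\emph{Functional modalities} $(\kappa_A)$ assign to every $A\subseteq[n]$ and $x\in\Xin$ a probability distribution
$\kappa_A(x)$ on $\Xcal_0$ that depends on $x$ only through~$x|_A$.  It is the law of the output when only the inputs
in $A$ survive.  The set of all functional modalities is a finite product of simplices, hence compact.  Closures of
families of functional modalities are taken in this set.

A \emph{robustness specification} $\Rcal$ is a set of pairs of the form $(R,x|_R)$.  Let
\[
  \Rcal_x=\big\{R\subseteq[n] : (R,x|_R)\in\Rcal\big\}\cup\big\{[n]\big\}.
\]
The functional modalities are \emph{$\Rcal$-robust in $x$} if $\kappa_R(x)=\kappa_{[n]}(x)$ for all $R\in\Rcal_x$.  They
are \emph{$\Rcal$-robust in a set} $\Scal\subseteq\Xin$ if this holds for every $x\in\Scal$.  The specification is
\emph{coherent} if each $\Rcal_x$ is closed under taking supersets, and \emph{saturated} if $\Rcal_x$ does not depend
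on~$x$.

For $C\subseteq[n]$ let $\Bcal_x(C)$ consist of the inclusion-minimal members of $\Rcal_x$ that are contained in~$C$.  If
there are none, put $\Bcal_x(C)=\{C\}$.  The family $\Bcal_x(C)$ depends on $x$ only through $x|_C$.  In both cases its
members have no proper subset in~$\Rcal_x$, and so
\begin{equation}
  \label{eq:idem}
  \Bcal_x(B)=\{B\}\qquad\text{for all }B\in\Bcal_x(C).
\end{equation}
If $\Rcal$ is saturated, we write $\Bcal(C)$ for $\Bcal_x(C)$.  Then every $\Bcal(C)$ is contained in
\[
  \Gamma=\big\{B\subseteq[n] : \text{no proper subset of $B$ lies in }\Rcal_x\big\}.
\]

\begin{ex}
  \label{ex:k}
  For $0\le k\le n$, the specification $\Rcal_k$ consists of all pairs $(R,x|_R)$ with $|R|\ge k$.  It is coherent and
  saturated.  If $|C|>k$, then $\Bcal(C)$ is the family of $k$-element subsets of~$C$; otherwise $\Bcal(C)=\{C\}$.
  Moreover, $\Gamma=\{B:|B|\le k\}$.
\end{ex}

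\section{Robustness and interaction families}
\label{sec:gibbs}

For positive functions on $\Xcal_0$, write $f\propto g$ if $f/g$ is constant, and write
$\GM_{B\in\Dcal}f_B=\prod_{B\in\Dcal}f_B^{1/|\Dcal|}$ for the pointwise geometric mean.  The main theorem involves two
families of strictly positive functional modalities $(\mu_A)$.

The family $\tilde M_\Rcal$ is defined by the conditions
\[
  \mu_C(x)\propto\GM_{B\in\Bcal_x(C)}\mu_B(x)\qquad\text{for all }C\subseteq[n],\ x\in\Xin.
\]
For a collection $\Delta$ of subsets of $[n]$, the \emph{interaction family} $M_\Delta$ consists of those $(\mu_A)$ that
have a Gibbs representation
\[
  \mu_C(x)\propto\exp\sum_{A\subseteq C}\phi_A(x;\cdot)
  \qquad\text{with}\qquad
  \phi_A=\sum_{B\in\Delta,\ B\subseteq A}\alpha_{A,B}\Psi_B .
\]
Here the $\alpha_{A,B}$ are real numbers, and $\Psi_B(x;x_0)$ is a real function of $x|_B$ and $x_0$ that is the same for
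all~$A$.  In the situation of Example~\ref{ex:k}, $\tilde M_\Rcal$ and $M_\Gamma$ are the families called
$\tilde M_{k+1}$ and $M_{k+1}$ in~\cite{RA12}.

\begin{lemma}
  \label{lem:span}
  Let $(\mu_A)$ be strictly positive.  Suppose that for each $C\subseteq[n]$ there is a nonempty family
  $\Dcal(C)\subseteq\Delta$ of subsets of $C$ with $\mu_C(x)\propto\GM_{B\in\Dcal(C)}\mu_B(x)$ for all~$x$.  Then
  $(\mu_A)\in M_\Delta$.
\end{lemma}
\begin{proof}
  Put $\Psi_B=\ln\mu_B$, and let $V_C$ be the real span of the $\Psi_B$ with $B\in\Delta$ and $B\subseteq C$.  Define
  recursively
  \[
    \phi_C=\frac1{|\Dcal(C)|}\sum_{B\in\Dcal(C)}\Psi_B-\sum_{A\subsetneq C}\phi_A .
  \]
  By hypothesis, $\mu_C(x)\propto\exp\sum_{A\subseteq C}\phi_A(x;\cdot)$.  Since $V_A\subseteq V_C$ for $A\subseteq C$,
  induction gives $\phi_C\in V_C$.
\end{proof}

The next statement comprises Theorems~13 and~16 of~\cite{RA12}.  As there, one choice of $(\tilde\kappa_A)$ serves for
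all sets $\Scal$ in which $(\kappa_A)$ is robust.

\begin{thm}
  \label{thm:main}
  Let $\Rcal$ be coherent, and let $(\kappa_A)$ be arbitrary functional modalities.  The closure of $\tilde M_\Rcal$
  contains an element $(\tilde\kappa_A)$ such that $\tilde\kappa_C(x)=\kappa_C(x)$ for every $C\subseteq[n]$ and every
  state $x$ in which $(\kappa_A)$ is $\Rcal$-robust.

  If $\Rcal$ is also saturated, then $\tilde M_\Rcal\subseteq M_\Gamma$.  In particular, for $\Rcal=\Rcal_k$ the element
  $(\tilde\kappa_A)$ lies in the closures of both $\tilde M_{k+1}$ and $M_{k+1}$.
\end{thm}
\begin{proof}
  For $\epsilon>0$ define strictly positive functional modalities by
  \begin{equation}
    \label{eq:def}
    \mu^\epsilon_C(x)\propto\GM_{B\in\Bcal_x(C)}\big(\kappa_B(x)+\epsilon\big).
  \end{equation}
  A mean of equal terms is their common value.  Therefore
  \begin{equation}
    \label{eq:equal}
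    \mu^\epsilon_C(x)=\frac{\kappa_C(x)+\epsilon}{1+d_0\epsilon}
    \qquad\text{if }\kappa_B(x)=\kappa_C(x)\text{ for all }B\in\Bcal_x(C).
  \end{equation}

  By~\eqref{eq:idem}, this identity applies with any $B\in\Bcal_x(C)$ in place of~$C$.  So each term
  $\kappa_B(x)+\epsilon$ in~\eqref{eq:def} is proportional to $\mu_B^\epsilon(x)$, which shows that
  $(\mu^\epsilon_A)\in\tilde M_\Rcal$.

  The identity also applies to every $C$ if $(\kappa_A)$ is $\Rcal$-robust in~$x$.  Indeed, either $\Bcal_x(C)=\{C\}$,
  or the members of $\Bcal_x(C)$ lie in $\Rcal_x$, and then so does $C$ by coherence.  Hence
  $\mu^\epsilon_C(x)\to\kappa_C(x)$ as $\epsilon\to0$ in all such states.  By compactness, $(\mu^\epsilon_A)$ converges
  along some sequence $\epsilon\to0$.  Take $(\tilde\kappa_A)$ to be the limit.

  For saturated $\Rcal$, the inclusion is Lemma~\ref{lem:span} with $\Dcal=\Bcal$ and $\Delta=\Gamma$.
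\end{proof}

The proof in~\cite{RA12} uses~\eqref{eq:def} with $\epsilon=0$.  The following example shows why this is not enough.

\begin{ex}
  Let $n=3$ and $\Xcal_i=\{0,1\}$ for all~$i$.  Let $\kappa_\emptyset$ be uniform, and for $A\ne\emptyset$ let
  $\kappa_A(x)$ be the point mass at $x_{\min A}$.  This system is $\Rcal_1$-robust in $\{000,111\}$.  If $x|_C$ is not
  constant, then $\GM_{i\in C}\kappa_{\{i\}}(x)$ is the zero function and has no normalization.

  One cannot simply use the uniform distribution in all these cases.  Every element of $\tilde M_2$ satisfies
  $\mu_{\{1,2,3\}}\propto\mu_{\{1,2\}}^{2/3}\,\mu_{\{3\}}^{1/3}$.  So if, in the state $101$, $\mu_{\{1,2\}}$ tends to the
  uniform distribution and $\mu_{\{3\}}$ to a point mass, then $\mu_{\{1,2,3\}}$ tends to that point mass.

  For $C\neq\emptyset$, formula~\eqref{eq:def} gives the weight $\epsilon(1+1/\epsilon)^{a/|C|}$ to an output value that
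  occurs $a$ times in $x|_C$.  The limit $\tilde\kappa_C$ is thus the majority vote of the surviving inputs, with ties
  decided by a fair coin.
\end{ex}

If only membership in the closure of $M_\Gamma$ is wanted, then means and compactness can both be dropped.  It suffices
to listen to one sufficient set of survivors.  For $\Rcal_k$ one may take the first $k$ of them, or all of them if fewer
remain.

\begin{prop}
  Let $\Rcal$ be coherent and saturated, and choose $\rho(C)\in\Bcal(C)$ for each $C\subseteq[n]$.  For any $(\kappa_A)$,
  the functional modalities $\hat\kappa_C=\kappa_{\rho(C)}$ lie in the closure of $M_\Gamma$.  They agree with
  $(\kappa_A)$ in every state in which $(\kappa_A)$ is $\Rcal$-robust.
\end{prop}
\begin{proof}
  Either $\rho(C)=C$, or both sets lie in $\Rcal_x$.  This gives the agreement.  By~\eqref{eq:idem}, the functional
  modalities $\mu_C=(\hat\kappa_C+\epsilon)/(1+d_0\epsilon)$ satisfy $\mu_C=\mu_{\rho(C)}$.  They lie in $M_\Gamma$ by
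  Lemma~\ref{lem:span} with $\Dcal(C)=\{\rho(C)\}$, and they tend to $(\hat\kappa_A)$ as $\epsilon\to0$.
\end{proof}

\begin{rem}
  Two points should be noted when comparing with~\cite{RA12}.  Neither concerns Theorem~13 there.

  First, the definition of $\Rcal_x^{\min}(C)$ before Theorem~16 is printed with the condition $C\subseteq R$.  We read
  it as $R\subseteq C$.  This is needed for equation~(14) of~\cite{RA12}, and for $\tilde M_{\Rcal_k}$ to equal
  $\tilde M_{k+1}$.

  Second, Lemma~17 of~\cite{RA12}, which supplements Theorem~16, asserts $\tilde M_\Rcal\subseteq M_\Delta$ for the
  family $\Delta$ of all subsets of minimal members of~$\Rcal_x$.  For $\Rcal_k$ this family equals~$\Gamma$, but in
  general it is too small.  Take $n=2$, binary nodes and $\Rcal_x=\{\{1\},\{1,2\}\}$.  Then $\mu_{\{2\}}$ may depend on
  $x_2$ in $\tilde M_\Rcal$, but not in $M_\Delta$.  The sets that occur in the proof of that lemma are those
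  of~$\Gamma$.
\end{rem}

\section{Robustness and primary decomposition}
\label{sec:CI}

Now let $\Rcal$ be any robustness specification.  Let $G$ be the graph on $\Xin$ in which distinct states $x,y$ are
adjacent if $x|_R=y|_R$ for some $R\in\Rcal_x$.  Write a joint distribution of output and inputs as a matrix $(p_{ix})$
with $i\in\Xcal_0$ and $x\in\Xin$.  It is called \emph{$\Rcal$-robust} if, for each $(R,x_R)\in\Rcal$, the output is
independent of the inputs outside $R$ given that the inputs in $R$ are in the state~$x_R$.  This says that the columns
$x$ with $x|_R=x_R$ form a matrix of rank at most one.  So the set $\Pcal_\Rcal$ of robust distributions is cut out by
the minors
\[
  f^{ij}_{xy}=p_{ix}p_{jy}-p_{iy}p_{jx},
\]
where $i,j\in\Xcal_0$ and $xy$ is an edge of~$G$.  Let $I_G$ be the ideal that they generate in the polynomial ring
$\Kb[p_{ix}]$ over an arbitrary field~$\Kb$.  The algebraic arguments below hold for every graph $G$ on a finite
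set~$\Xin$.

For $\Scal\subseteq\Xin$ let $\Bbf(\Scal)$ be the set of connected components of the subgraph induced on~$\Scal$.  We
call them the \emph{blocks} of~$\Scal$.  The set $\Scal$ is \emph{maximal} if every vertex outside $\Scal$ has neighbours
in two different blocks.  Consider the parametrization
\begin{equation}
  \label{eq:param}
  p_{ix}=
  \begin{cases}
    \lambda_x\,q_{i,\Zcal}, & \text{if }x\in\Zcal\in\Bbf(\Scal),\\
    0, & \text{if }x\notin\Scal.
  \end{cases}
\end{equation}
If $\Scal$ is not maximal, then some vertex can be added without merging two blocks.  Repeating this step gives:
\begin{itemize}
\item[($*$)] Every $\Scal$ lies in a maximal set $\Tcal$ such that distinct blocks of $\Scal$ lie in distinct blocks
  of~$\Tcal$.  Up to renaming the parameters $q$, the parametrization for $\Scal$ arises from the one for $\Tcal$ by
  setting $\lambda_x=0$ for $x\in\Tcal\setminus\Scal$.
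\end{itemize}

Regard $\lambda_x$ and $q_{i,\Zcal}$ as indeterminates.  Then~\eqref{eq:param} defines a homomorphism $\pi_\Scal$ from
$\Kb[p_{ix}]$ to a polynomial ring, so its kernel $P_\Scal$ is prime.  It contains $I_G$, because every edge lies within
a block or has an endpoint outside~$\Scal$.  Give $p_{ix}$ and $\lambda_x$ the degree $e_x$, the $x$th unit vector of
$\mathbb Z^{\Xin}$, and give $q_{i,\Zcal}$ the degree zero.  Then $\pi_\Scal$ preserves degrees, and so $P_\Scal$ is
homogeneous.  The key point is that in each degree one of these primes already agrees with~$I_G$.

\begin{lemma}
  \label{lem:swap}
  Let $g$ be homogeneous of degree $u$, and let $\Scal=\{x:u_x>0\}$.  If $g\in P_\Scal$, then $g\in I_G$.
\end{lemma}
\begin{proof}
  Place $u_x$ slots at each vertex~$x$.  A colouring of the slots by elements of $\Xcal_0$ determines a monomial, to
  which a slot of colour $i$ at $x$ contributes the factor~$p_{ix}$.  All monomials of degree $u$ arise in this way.

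  Call two slots adjacent if they sit at equal or adjacent vertices.  Exchanging the colours of adjacent slots does not
  change the monomial modulo~$I_G$.  Every vertex of $\Scal$ has a slot, so the slots in a block form a connected graph.
  The transpositions along the edges of a connected graph generate all permutations of its vertices, as one sees by
  applying $(a\,c)=(a\,b)(b\,c)(a\,b)$ along paths.  Hence the class of a monomial modulo $I_G$ depends only on the
  numbers $m_{i,\Zcal}$ of slots of colour $i$ in the block~$\Zcal$.

  The image of the monomial under $\pi_\Scal$ is $\lambda^u\prod_{i,\Zcal} q_{i,\Zcal}^{m_{i,\Zcal}}$.  Thus monomials of
  degree $u$ with the same image are congruent modulo~$I_G$.  Group the terms of $g$ by these images.  If
  $\pi_\Scal(g)=0$, then the coefficients in each group sum to zero, and so $g\in I_G$.
\end{proof}

This yields the results of \cite[Corollary~4, Lemma~5 and Theorem~7]{Rauh} on the ideal~$I_G$.

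\begin{thm}
  \label{thm:primary}
  The ideal $I_G$ is the intersection of the primes $P_\Scal$ with $\Scal$ maximal.  In particular, it is radical.  If
  $d_0\ge2$, then this intersection is irredundant.  Each $P_\Scal$ is generated by the $p_{ix}$ with $x\notin\Scal$ and
  the $f^{ij}_{xy}$ with $x,y$ in a common block of~$\Scal$.
\end{thm}
\begin{proof}
  The intersection of all $P_\Scal$ is homogeneous and contains~$I_G$.  By Lemma~\ref{lem:swap} it equals~$I_G$.
  By~($*$), each $P_\Scal$ contains some $P_\Tcal$ with $\Tcal$ maximal.  This proves the first claim.

  Let $d_0\ge2$, and let $\Scal\ne\Tcal$ be maximal.  If there is an $x\in\Scal\setminus\Tcal$, then
  $p_{ix}\in P_\Tcal\setminus P_\Scal$.  Otherwise $\Scal\subsetneq\Tcal$, and a vertex of $\Tcal\setminus\Scal$ has
  neighbours $y,z$ in different blocks of~$\Scal$.  Then $f^{ij}_{yz}\in P_\Tcal\setminus P_\Scal$ for $i\ne j$.  So the
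  primes are pairwise incomparable, and none can be omitted.

  The listed generators lie in $P_\Scal$.  Conversely, let $g\in P_\Scal$ be homogeneous of degree $u$, and let
  $\Ucal=\{x:u_x>0\}$.  If $\Ucal\not\subseteq\Scal$, then every term of $g$ contains a listed variable.  Otherwise let
  $H$ be the graph that joins any two vertices in a common block of~$\Scal$.  The blocks of $\Ucal$ with respect to $H$
  are the nonempty sets $\Zcal\cap\Ucal$ with $\Zcal\in\Bbf(\Scal)$.  So the substitution~\eqref{eq:param} for $H$ and
  $\Ucal$ acts on $g$ as $\pi_\Scal$ does, up to renaming.  Lemma~\ref{lem:swap}, applied to $H$, gives $g\in I_H$.
\end{proof}

The same parametrization describes the robust distributions.  The following is \cite[Lemmas~22 and~23]{RA12}, with
essentially the argument given there.  For $\Scal\ne\emptyset$ let $\Pcal_{\Bbf(\Scal)}$ be the set of distributions whose
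nonzero columns are exactly those in $\Scal$ and are proportional within each block.

\begin{prop}
  The set $\Pcal_\Rcal$ is the disjoint union of the sets $\Pcal_{\Bbf(\Scal)}$.  It is also the union of the closures
  of those with $\Scal$ maximal.  The closure of $\Pcal_{\Bbf(\Scal)}$ consists of the matrices~\eqref{eq:param} in which
  $\lambda$ is a probability distribution on $\Scal$ and each $q_{\cdot,\Zcal}$ is one on~$\Xcal_0$.
\end{prop}
\begin{proof}
  The minors of two columns vanish if and only if one column is zero or both have the same normalization.  This gives the
  first claim.  Writing each nonzero column as its sum times its normalization shows that $\Pcal_{\Bbf(\Scal)}$ is the
  image of the parameters with all $\lambda_x>0$.  These are dense in the compact set of all parameters, which gives the
  last claim.  The second claim follows from~($*$), since $\Pcal_\Rcal$ is closed.
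\end{proof}

\begin{rem}[Relation to earlier proofs]
  \label{rem:algebra}
  The proof of Theorem~\ref{thm:primary} in~\cite{Rauh} constructs a squarefree Gr\"obner basis from admissible paths.
  It then quotes the primality of determinantal ideals, decomposes the variety over an algebraically closed field and
  descends to~$\Kb$.  In~\cite{CDW}, radicality follows from a stronger result on generic initial ideals.  The argument
  above needs none of these steps, and it gives no description of initial ideals.

  Both papers contain forerunners of Lemma~\ref{lem:swap}.  Rauh reduces S-pairs by rearranging row indices along paths
  within a fixed multidegree.  The proof of \cite[Theorem~5.1]{CDW} shows that $I_G$ agrees with the ideal of all
  $2$-minors in squarefree degrees with connected support.  Reading binomials as moves between tables goes back to
  Diaconis and Sturmfels~\cite{DS}, and the role of positive margins in connecting tables is studied in~\cite{KRS}.  What
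  we add is that the rearrangement, carried out in every multidegree, gives the decomposition directly.
\end{rem}

\end{document}
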